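# Critical Gain and Critical Friction of a Continuous-Time Accelerated Distributed Algorithm over Switching Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitri and Kim (2020) proposed a momentum algorithm for distributed optimization with $\mu$-strongly convex local costs and $M$-Lipschitz gradients. Their convergence condition requires $\kappa\lambda_2>7M/2$, where $\kappa$ is the coupling gain and $\lambda_2$ the algebraic connectivity of a fixed undirected graph. We determine how far this condition can be relaxed. On a fixed connected graph, every positive gain works. Under switching among connected undirected graphs, $\kappa\lambda_2>M/8+1/2$ suffices for $M\ge4$. The coefficient $1/8$ is the smallest one valid for all $\mu$: divergent quadratic examples approach it for small $\mu$, large networks and large $M$. Strong convexity does not change the order, since two agents can cycle at a gain proportional to $M$ whenever $M/(1+\mu)$ is large. Such cycles exist for every friction below twice the original value. At twice that value, every positive gain works if $\mu>1$.

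**Keywords:** consensus, continuous-time, distributed optimization, momentum, switching graphs, lower bounds

## 1. INTRODUCTION

Continuous-time algorithms for distributed optimization often combine local gradients with proportional-integral consensus feedback, e.g., Gharesifard and Cortés (2014); Kia et al. (2015). Fitri and Kim (2020) added momentum to the algorithm of Kia et al. (2015). They stated exponential convergence on a fixed undirected graph under a condition that forces $\kappa\lambda_2>7M/2$. We ask how much of this gain is needed, in particular when the graph changes with time.

For the algorithm without momentum, Kia et al. (2015) proved that any gain works on a fixed connected graph. They also gave a sufficient condition for switching weight-balanced digraphs, with a recommended gain of about $16M/9$ in our units for large $M$. Li et al. (2019) obtained other sufficient conditions from passivity, as well as a derivative-feedback algorithm that accepts every gain. In discrete time, Sundararajan et al. (2020) bounded worst-case rates over time-varying graphs. On the negative side, saddle point dynamics can fail on digraphs (Gharesifard and Cortés, 2014), and periodic weights can excite resonance in consensus dynamics with inertia (Baumann et al., 2020; Dvinskikh et al., 2026). These results do not identify the gain needed when every graph is undirected and connected.

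Let $k^\star$ be the worst-case threshold for $\kappa\lambda_2$ under such switching, over all network sizes and dimensions. For the algorithm of Fitri and Kim, we prove

$$\frac{1-3\mu}{8}\le\liminf_{M\to\infty}\frac{k^\star}{M}\le\limsup_{M\to\infty}\frac{k^\star}{M}\le\frac18 .$$

The same bounds hold for the algorithm of Kia et al. (2015). The lower bound uses quadratic costs on $\mathbb R^3$ and one graph that is periodically relabeled.

A second construction uses the momentum and only two agents, in dimension $O(\sqrt{1+\mu})$. It gives $k^\star\ge cM$ whenever $M\ge C(1+\mu)$, with universal constants $c,C>0$. We then vary the friction $\gamma$, which equals $1$ in the original algorithm. The second construction works for every $\gamma<2$, with constants depending on $\gamma$. This range is exact, because $k^\star=0$ for $\gamma\ge2$ and $\mu>\gamma/2$.

## 2. NOTATION AND PRELIMINARIES

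The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathbb R^2$ is identified with $\mathbb C$ when convenient. The mean of a periodic function is written $\operatorname{avg}$, and $\psi^*$ is the Fenchel conjugate of $\psi$. Let $\Pi=I_N-\mathbf 1\mathbf 1^\top/N$. An $N\times N$ matrix acts on aggregate vectors through its Kronecker product with the identity, and $\bar x=(I-\Pi)x$. For the Laplacian $L$ of a connected undirected graph, $\lambda_2(L)$ is its smallest positive eigenvalue and $L^\dagger$ its pseudoinverse.

We use the linear case of Tikhonov's theorem (Khalil, 2002, Theorem 11.1). Consider the time-invariant system

$$\dot y=Ay+B\phi,\qquad \epsilon\dot\phi=Cy+D\phi,$$

where $D$ is Hurwitz and each matrix may carry a smooth $O(\epsilon)$ perturbation. As $\epsilon\to0$, its transition matrix over a fixed time $t>0$ tends to

$$(y,\phi)\mapsto\big(e^{A_0t}y,\,-D^{-1}Ce^{A_0t}y\big),\qquad A_0=A-BD^{-1}C. \tag{1}$$

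For two curves $x,y$ and $m>0$, define

$$B_m[x,y](t,\tau)=\int_t^{t+\tau}\langle y(r)-y(t),\dot x(r)\rangle\,dr-\frac1m\|y(t+\tau)-y(t)\|^2 .$$

The first lemma is the smooth convex interpolation theorem (Taylor et al., 2017; Azagra et al., 2018) written for a closed curve.

**Lemma 1.** Let $x,y:\mathbb R\to\mathbb R^d$ be smooth and $T$-periodic, with $\operatorname{avg}\langle y,\dot x\rangle=0$. Suppose that $B_m[x,y]\ge0$ for all $t$ and $|\tau|\le T/2$. Then there is a convex function $\varphi$ with $(m/2)$-Lipschitz gradient such that $\nabla\varphi(x(t))=y(t)$.

**Proof.** The function $\varphi_t=\int_0^t\langle y,\dot x\rangle$ is periodic. Hence, for all $r,t$,

$$\varphi_r\ge\varphi_t+\langle y(t),x(r)-x(t)\rangle+\|y(r)-y(t)\|^2/m .$$

The function $\psi(p)=\max_r\{\langle p,x(r)\rangle-\varphi_r+\|p-y(r)\|^2/m\}$ is $(2/m)$-strongly convex. At $p=y(t)$ the maximum is attained at $r=t$, so $x(t)\in\partial\psi(y(t))$. Take $\varphi=\psi^*$. ∎

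**Lemma 2.** For $n\ge2$ and $0<|\tau|\le T/2$, let $S(\tau)=\frac1n\sum_{\ell=n+1}^{2n}\big(1-\cos(2\pi\ell\tau/T)\big)$. Then $S(\tau)\ge1-T/(2n|\tau|)$. If $|\tau|\le T/n$, then also $S(\tau)\ge n^2\tau^2/(2T^2)$.

**Proof.** With $\alpha=2\pi\tau/T$, we have $S\ge1-|D|$, where

$$D=\frac{\sin(n\alpha/2)}{n\sin(\alpha/2)}=\frac1n\sum_{\ell=1}^n\cos\Big(\big(\ell-\tfrac{n+1}2\big)\alpha\Big).$$

The first bound follows from $|\sin(\alpha/2)|\ge|\alpha|/\pi$. If $|\tau|\le T/n$, then $D\ge0$ and all arguments of the cosines lie in $[-\pi,\pi]$. On that interval $1-\cos r\ge2r^2/\pi^2$, so $1-D\ge\alpha^2(n^2-1)/(6\pi^2)\ge n^2\tau^2/(2T^2)$. ∎

## 3. PROBLEM STATEMENT AND ALGORITHM

### 3.1 Problem Formulation

A network of $N\ge2$ agents seeks the minimizer $x^\star$ of $\sum_i f_i$ over $\mathbb R^d$. For an aggregate vector $x$, write $f(x)=\sum_if_i(x_i)$.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex with $M$-Lipschitz gradient, where $0<\mu\le M$. The Laplacian $L(t)$ is piecewise constant, with finitely many switches in bounded intervals. At each time its graph is undirected and connected.

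### 3.2 Algorithm and Critical Gain

For $\eta,\kappa,\gamma>0$, consider

$$
\begin{aligned}
\dot x&=\eta(z-x),\\
\dot z&=-\eta(\gamma-1)(z-x)-\eta\nabla f(x)-\eta\kappa L(t)z-\eta v,\\
\dot v&=\eta\kappa L(t)z,
\end{aligned}\tag{2}
$$

always with $\sum_iv_i(0)=0$. The algorithm of Fitri and Kim (2020) is the case $\gamma=1$. Assumption 1 is invariant under rescaling time, so we set $\eta=1$ until Section 5. Eliminating $z$ shows that $\gamma$ is the friction:

$$\ddot x+\gamma\dot x+\nabla f(x)+\dot v+v=0,\qquad \dot v=\kappa L(t)(\dot x+x). \tag{3}$$

After rescaling, the algorithm of Kia et al. (2015) is

$$x=z,\qquad \dot z=-\nabla f(z)-\kappa L(t)z-v,\qquad \dot v=\kappa L(t)z. \tag{4}$$

The *critical gain* $k^\star(\gamma,\mu,M)$ is the infimum of the numbers $k>0$ with the following property. For all $N$, $d$, costs and graphs satisfying Assumption 1, the condition

$$\kappa\lambda_2(L(t))\ge k\quad\text{for all }t \tag{5}$$

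implies that every solution of (2) has $x_i(t)\to x^\star$ for all $i$.

In the convergence proofs we shift the equilibrium $(\mathbf1\otimes x^\star,\mathbf1\otimes x^\star,-\nabla f(\mathbf1\otimes x^\star))$ to the origin and keep the symbols $x,z,v$. Then $\nabla f$ is replaced by $h=\nabla F(x)$, where

$$F(x)=\sum_i\big[f_i(x^\star+x_i)-f_i(x^\star)-\langle\nabla f_i(x^\star),x_i\rangle\big].$$

Put $u=\kappa L(t)z$ and $\zeta=\Pi z$. We have $\bar u=\bar v=0$ and, under (5),

$$\langle x,h\rangle\ge\mu\|x\|^2,\qquad \|h\|^2\le M\langle x,h\rangle,\qquad \langle z,u\rangle\ge k\|\zeta\|^2. \tag{6}$$

We call a Lyapunov function *strict* if it lies between positive multiples of $\|(x,z,v)\|^2$ and its derivative is at most a negative multiple of this quantity. Such a function gives global exponential convergence.

## 4. MAIN RESULT

### 4.1 A Sufficient Gain

The proof in Fitri and Kim (2020) uses $\langle x,Lx\rangle\ge\lambda_2\|x\|^2$, which fails on consensus vectors, so we argue independently. The Lyapunov functions below adapt those of Kia et al. (2015).

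**Theorem 3.** Let Assumption 1 hold and $\gamma=1$. Then (2) converges exponentially in each of the following cases:

(i) the graph is fixed and $\kappa>0$;

(ii) condition (5) holds with $k>\max\{M,4\}/8+1/2$.

**Proof.** Since $\dot{\bar z}=-\bar h$, in both cases

$$\frac{d}{dt}\langle\bar x,\bar z\rangle=\|\bar z\|^2-\langle\bar x,\bar z\rangle-\langle\bar x,\bar h\rangle\ge\tfrac12\|\bar z\|^2-(M+\tfrac12)\|x\|^2. \tag{7}$$

(i) The function $V=F(x)+\frac12\|z\|^2+\frac1{2\kappa}\langle v,L^\dagger v\rangle$ satisfies $\dot V=-\langle x,h\rangle-\langle z,u\rangle$. Moreover, for some constant $C$,

$$\frac d{dt}\langle z,v\rangle=-\|v\|^2-\langle h+u,v\rangle+\langle z,u\rangle\le-\tfrac12\|v\|^2+C(\|x\|^2+\|\zeta\|^2).$$

By (6) and (7), $V+\epsilon\langle z,v\rangle-\epsilon\langle\bar x,\bar z\rangle$ is strict for small $\epsilon>0$.

(ii) Choose $m>\max\{M,4\}$ with $k>m/8+1/2$. Put $\rho=2-4/m$ and $w=\zeta+v$. Then $\dot w=-\Pi h-w+\zeta$ and $\dot\zeta=\dot w-u$. Consider

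$$V=F(x)+\frac12\|\bar z\|^2+\frac\rho2\|\zeta\|^2+\frac2m\|w\|^2 .$$

The first two terms together have derivative $-\langle x,h\rangle+\langle\zeta,h\rangle$. Let $y=\Pi h+2w$. Using $\rho-4/m=2(\rho-1)$, we obtain

$$\dot V\le-\langle x,h\rangle+\frac{\|\Pi h\|^2}m-\Big[\frac{\|y\|^2}m+(\rho-1)\langle\zeta,y\rangle+\rho(k-1)\|\zeta\|^2\Big]. \tag{8}$$

The bracket is positive definite in $(y,\zeta)$ exactly when $k>m^2/(8(m-2))$. This holds because $m^2/(8(m-2))\le m/8+1/2$ for $m\ge4$. The terms before the bracket are at most $-(1-M/m)\mu\|x\|^2$.

Since $2w=y-\Pi h$, it follows that $\dot V\le-c(\|x\|^2+\|\zeta\|^2+\|w\|^2)$ for some $c>0$. By (7), $V-\epsilon\langle\bar x,\bar z\rangle$ is strict for small $\epsilon>0$. ∎

### 4.2 The Coefficient 1/8 Cannot Be Lowered

For $a>0$, define

$$p(s)=s^2+\gamma s+\mu,\qquad G_a(s)=\frac{s\,p(s)}{(s+1)^2\,(p(s)+a)} .$$

Condition (9) below expresses a failure of the circle criterion. We turn it into a divergent solution by placing the agents on a circle and strongly coupling mirror images across a rotating axis. The use of a rotating frame to destabilize a linear system goes back to Markus and Yamabe (1960).

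**Theorem 4.** Let $\gamma,\mu>0$, and suppose that $a,\omega,c>0$ satisfy

$$\operatorname{Re}G_a(\mathrm i\omega)<-c. \tag{9}$$

There is a periodic sequence of isomorphic connected undirected graphs with $\lambda_2=1$ and the following property. For every sufficiently large $M$, there are quadratic costs on $\mathbb R^3$ satisfying Assumption 1 such that (2), with $\kappa=c(M-\mu-2a)$, has a solution with $x$ unbounded. In particular, $\liminf_{M\to\infty}k^\star(\gamma,\mu,M)/M\ge c$.

**Proof.** *Step 1: graphs and costs.* Let $N\ge4$ be even. Index the agents by $j\in\mathbb Z_N$ and put $e_j=(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$. Let $S_n$ be the permutation matrix of $j\mapsto2n+1-j$, and set

$$L(t)=\Pi+N(I-S_n)\qquad\text{for }\ \frac{2\pi n}N\le\omega t<\frac{2\pi(n+1)}N .$$

This is a complete graph with extra weight on a perfect matching. Its eigenvalues are $0$, $1$ and $1+2N$. The graphs differ by cyclic shifts, and the signal has period $\pi/\omega$.

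Let $P_\alpha$ be the orthogonal projection of $\mathbb R^2$ onto the line at angle $\alpha$, and put $\alpha_n=\pi(2n+1)/N$. On vectors of the form $(\langle e_j,q\rangle)_j$, the matrix $S_n$ reflects $q\in\mathbb R^2$ in the line at angle $\alpha_n$. Hence $L(t)^\dagger$ acts on $q$ as

$$Q(t)=P_{\alpha_n}+\frac{I-P_{\alpha_n}}{1+2N},\qquad\text{and}\qquad\|Q(t)-P_{\omega t}\|\le\frac\pi N+\frac1{1+2N}. \tag{10}$$

Put $\theta^2=2a/(M-\mu-2a)$, so that $\kappa=2ac/\theta^2$, and define

$$f_j(x)=\frac\mu2\|x\|^2+\frac a{\theta^2}\big\langle(\theta e_j,1),x\big\rangle^2 .$$

The extreme eigenvalues of the Hessian are $\mu$ and $M$, and $x^\star=0$.

*Step 2: the limit $M\to\infty$ for fixed $N$.* Restrict the system to states whose first two coordinates are unchanged under $j\mapsto j+N/2$ and whose third coordinates change sign. This subspace is invariant, because $e_{j+N/2}=-e_j$ and the shift commutes with $S_n$. On it, the third coordinates sum to zero. Write

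$$x_j=(X+\theta^2\hat x_j,\ \theta\xi_j),\quad z_j=(Z+\theta^2\hat z_j,\ \theta\phi_j),\quad v_j=(2\hat v_j,\ 2\nu_j/\theta),$$

where the hatted variables sum to zero. Put $q_j=a(\langle e_j,X\rangle+\xi_j)$. Up to $O(\theta^2)$ perturbations of the coefficients on the right, (2) becomes

$$
\begin{aligned}
&\dot X=Z-X,\qquad \dot Z=-(\gamma-1)(Z-X)-\mu X-\tfrac2N\textstyle\sum_jq_je_j,\\
&\dot\xi=\phi-\xi,\qquad \dot\nu=acL\phi,\qquad \tfrac{\theta^2}2\dot\phi=-q-\nu-acL\phi,\\
&\dot{\hat x}=\hat z-\hat x,\qquad \dot{\hat v}=acL\hat z,\qquad \tfrac{\theta^2}2\dot{\hat z}=-\Pi(q_je_j)_j-\hat v-acL\hat z .
\end{aligned}
$$

The fast variables are $\phi$ and $\hat z$, and $-acL$ is Hurwitz on vectors with zero sum. Apply (1) on each of the $N/2$ intervals in a period. The monodromy matrix converges as $\theta\to0$, and the spectrum of its limit contains the Floquet multipliers of the reduced system.

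In the reduced system, $\phi=-L^\dagger(q+\nu)/(ac)$, and $(\hat x,\hat v)$ does not affect $(X,Z,q,\nu)$. The latter block leaves invariant the subspace $q_j=\langle e_j,q\rangle$, $\nu_j=\langle e_j,\nu\rangle$, where now $q,\nu\in\mathbb R^2$. Since $\frac2N\sum_je_je_j^\top=I$, the dynamics on this subspace are

$$
\begin{aligned}
&\dot X=Z-X,\qquad \dot Z=-(\gamma-1)(Z-X)-\mu X-q,\\
&\dot\nu=-q-\nu,\qquad \dot q=aZ-q-U,\qquad cU=Q(t)(q+\nu).
\end{aligned}\tag{11}
$$

It therefore suffices to find $N$ for which (11) has a Floquet multiplier outside the closed unit disc.

*Step 3: a growing spiral.* Replace $Q(t)$ in (11) by $P_{\omega t}$. The function $\sigma\mapsto\operatorname{Re}G_a(\sigma+\mathrm i\omega)$ is continuous on $[0,\infty)$ and tends to zero. By (9), there is $s=\sigma+\mathrm i\omega$ with $\sigma>0$ and $\operatorname{Re}G_a(s)=-c$. Set

$$U=e^{st},\quad X=\frac U{(s+1)(p(s)+a)},\quad Z=(s+1)X,\quad q=-p(s)X,\quad \nu=-\frac q{s+1}.$$

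The four differential equations hold, and $q+\nu=-G_a(s)U$. The vector $U$ points in the direction $\omega t$, so

$$P_{\omega t}(q+\nu)=-\operatorname{Re}G_a(s)\,U=cU .$$

Thus the modified system has the multiplier $-e^{\pi\sigma/\omega}$. The dimension and period of (11) do not depend on $N$. By (10), it has a multiplier of modulus greater than one for large $N$.

Fix such an $N$ and take $M$ large. By Step 2, system (2) has a growing Floquet solution. Its component $x$ is not identically zero, since otherwise $z$ and $v$ would vanish too. Its real or imaginary part is the required solution. ∎

**Corollary 5.** If $\gamma<2$ or $\mu<\gamma/2$, then $\liminf_{M\to\infty}k^\star(\gamma,\mu,M)/M>0$. For $\gamma=1$ and every $\mu>0$,

$$\frac{1-3\mu}8\le\liminf_{M\to\infty}\frac{k^\star}M\le\limsup_{M\to\infty}\frac{k^\star}M\le\frac18. \tag{12}$$

Theorem 3(ii) and (12) also hold for algorithm (4).

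**Proof.** As $a\to\infty$,

$$a\operatorname{Re}G_a(\mathrm i\omega)\to\frac{\omega^2\big[(\gamma-2)\omega^2+2\mu-\gamma\big]}{(1+\omega^2)^2}.$$

In the stated cases this is negative for some $\omega$, which proves the first claim.

The upper bound in (12) is Theorem 3. For the lower bound we may assume $\mu<1/3$. Take $s=\mathrm i/\sqrt3$ and $a=4/3-\mu$. Then $p(s)+a=s+1$, and

$$\operatorname{Re}G_a(s)=\operatorname{Re}\Big[\frac{s^2}{(s+1)^2}+\frac{\mu s}{(s+1)^3}\Big]=-\frac18+\frac{3\mu}8 .$$

For algorithm (4), omit $F$ from the function $V$ in Theorem 3(ii). Inequality (8) is unchanged, and $V$ is strict because $x=z$.

For its lower bound, repeat the proof of Theorem 4 with $X=Z$, $\xi=\phi$ and $\hat x=\hat z$. The fast matrix is block triangular with diagonal blocks $-aI-acL$ and $-acL$, so it is Hurwitz. System (11) becomes

$$\dot Z=-\mu Z-q,\quad \dot\nu=-q-\nu,\quad q=aZ-U,\quad cU=Q(t)(q+\nu).$$

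Since $Q\succeq0$, the algebraic equations have a unique solution that is continuous in $Q$. Step 3 applies with $Z=U/(s+\mu+a)$, $q=-(s+\mu)Z$ and

$$G_a(s)=\frac{s(s+\mu)}{(s+1)(s+\mu+a)},$$

whose limit at infinity is $1>-c$. At $s=\mathrm i/\sqrt3$ and $a=1-\mu$, its real part is again $-(1-3\mu)/8$. ∎

### 4.3 Two Agents and a Bound Uniform in $\mu$

The constant in Theorem 4 depends on $\mu$. To remove this dependence, we prescribe a periodic orbit and interpolate the costs, as Goujaud et al. (2023) did for the discrete heavy-ball method.

The orbit has two parts. A disagreement motion supplies energy but violates convexity. A fast common oscillation dissipates this energy and restores convexity. The next lemma shows that the violation is small enough when $\gamma<2$.

**Lemma 6.** Let $0<\gamma<2$. There exist $\delta\in(0,1/4)$, $T\in(0,\delta/\gamma]$, smooth $T$-periodic curves $\xi,\nu$ in some $\mathbb R^{d_0}$, and a positive, piecewise constant, $T$-periodic function $K$ with two values, such that $\dot\nu=K(\dot\xi+\xi)$ and the following holds. With $y=-\dot\nu-\nu$,

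$$E:=\operatorname{avg}\langle y,\dot\xi\rangle>0,\qquad B_1[\xi,y](t,\tau)>-(1-3\delta)\frac E\gamma\quad\text{for all }t,\ |\tau|\le\frac T2. \tag{13}$$

**Proof.** Since $\gamma<2$, we can choose an integer $d_0\ge2$, $\chi_0\in(0,1)$ and $\delta\in(0,1/4)$ with

$$1+1/d_0<2\chi_0(1-3\delta)/\gamma. \tag{14}$$

Take a regular simplex in $\mathbb R^{d_0}$ with unit vertices, whose pairwise inner products are $-1/d_0$. Let $O$ be an orthogonal map permuting the vertices cyclically. Let $\Xi$ be a smooth $1$-periodic curve in the simplex with $\Xi(r+\frac1{d_0+1})=O\,\Xi(r)$. We require it to rest at each vertex for one interval, with total resting time greater than $\chi_0$.

Choose a smooth function $\chi$ with values in $[0,1]$, period $1/(d_0+1)$, mean $\chi_0$, and support in the resting intervals. Both $\Xi$ and $\chi\Xi$ have mean zero, because $O$ fixes no nonzero vector. Define

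$$\zeta(t)=\frac d{dt}\,\Xi(t/T),\qquad u(t)=(\chi\Xi)(t/T).$$

At each time at least one of these vectors vanishes. Let $\xi$ be the periodic solution of $\dot\xi+\xi=\zeta$, let $\nu$ be the antiderivative of $u$ with mean zero, and put $y=-u-\nu$.

As $T\to0$, we have $\nu=O(T)$ uniformly. Also $\xi=\Xi(t/T)+O(T)$, since $r=\Xi(t/T)-\xi$ is the periodic solution of $\dot r+r=\Xi(t/T)$, which has mean zero and bounded derivative. Integration by parts gives

$$E=\operatorname{avg}\langle u,\xi\rangle-\operatorname{avg}\langle\nu,\dot\xi\rangle=2\operatorname{avg}\langle u,\xi\rangle=2\chi_0+O(T).$$

The function $\langle y,\dot\xi\rangle=\langle u,\xi\rangle-\langle\nu,\zeta-\xi\rangle$ is bounded uniformly in $T$. Thus, for $|\tau|\le T/2$, the integral term of $B_1[\xi,y]$ equals

$$\big\langle u(t),\,\Xi((t+\tau)/T)-\Xi(t/T)\big\rangle+O(T)\ \ge\ -(1+1/d_0)+O(T).$$

By (14), we can fix $T\le\delta/\gamma$ so that (13) holds with the squared term of $B_1$ omitted.

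Now replace $(\zeta,u)$ by $(\zeta+\beta u,\,u+\beta\zeta)$ and redefine $\xi,\nu,y$ accordingly. The new $u$ still has mean zero. The strict inequalities persist for small $\beta>0$, by compactness. We now have $u=K\zeta$, with $K=1/\beta$ on the resting intervals and $K=\beta$ elsewhere.

Finally, multiply $\nu$ and $K$ by $\epsilon>0$. This multiplies $E$ and the integral term by $\epsilon$, and the squared term by $\epsilon^2$. Hence (13) holds for small $\epsilon$. ∎

**Theorem 7.** For each $\gamma\in(0,2)$ there are constants $c_\gamma,C_\gamma>0$ and a two-agent network, whose link weight switches periodically between two positive values, with the following property. For every $\mu>0$ and $M\ge C_\gamma(1+\mu)$, there are costs satisfying Assumption 1, in dimension at most $C_\gamma\sqrt{1+\mu}$, and a gain with $\kappa\lambda_2(L(t))\ge c_\gamma M$, for which (2) has a periodic solution with $x$ nonconstant. Consequently,

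$$k^\star(\gamma,\mu,M)\ge c_\gamma M .$$

**Proof.** All constants in this proof depend only on $\gamma$. Take the data of Lemma 6, replace $y$ by

$$y=-\dot\nu-\nu-(\ddot\xi+\gamma\dot\xi+\mu\xi)/M,$$

and redefine $E=\operatorname{avg}\langle y,\dot\xi\rangle$. The change in $y$ is $O((1+\mu)/M)$ in the $C^1$ norm. For large $C_\gamma$, (13) therefore still holds and $E$ changes by at most a factor of two. Moreover, $|B_1[\xi,y]|\le C\tau^2$ for a constant $C$. Fix a constant $\tau_0>0$ with $C\tau_0^2\le E/(8\gamma)$.

*Step 1: the common oscillation.* Let $n=\lceil n_0\sqrt{1+\mu}\rceil$, where $n_0$ is a large constant. For $\ell=n+1,\dots,2n$, put $\omega_\ell=2\pi\ell/T$. Define $X,Y\in\mathbb C^n$ by

$$X_\ell(t)=\sqrt{\frac E{\gamma n}}\,\frac{e^{\mathrm i\omega_\ell t}}{\omega_\ell},\qquad Y=-\ddot X-\gamma\dot X-\mu X .$$

Then $Y_\ell=(\omega_\ell^2-\mu-\mathrm i\gamma\omega_\ell)X_\ell$ and $\langle Y,\dot X\rangle=-E$. Direct substitution gives

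$$B_M[X,Y]=\frac E{\gamma n}\sum_\ell b_\ell(1-\cos\omega_\ell\tau)+\frac En\sum_\ell\frac{\sin\omega_\ell\tau-\omega_\ell\tau}{\omega_\ell},$$

$$b_\ell=1-\frac\mu{\omega_\ell^2}-\frac2M\Big[\frac{(\omega_\ell^2-\mu)^2}{\omega_\ell^2}+\gamma^2\Big].$$

Choosing first $n_0$ and then $C_\gamma$ large ensures $b_\ell\ge1-\delta$. Since $|\sin r-r|\le\min\{2|r|,r^2/2\}$ and $\gamma T\le\delta$, for $|\tau|\le T/2$ we obtain

$$B_M[X,Y]\ge\frac E\gamma\Big[(1-\delta)S(\tau)-\min\Big\{\delta,\frac{2\pi\gamma n\tau^2}T\Big\}\Big]. \tag{15}$$

*Step 2: interpolation.* Put $x_1=(X,\xi/\sqrt M)$ and $y_1=(Y,\sqrt M\,y)$. Then $\operatorname{avg}\langle y_1,\dot x_1\rangle=-E+E=0$, and

$$B:=B_M[x_1,y_1]=B_M[X,Y]+B_1[\xi,y].$$

We check $B\ge0$ in three ranges, using Lemma 2 and (15).

- If $|\tau|\le T/n$, then $B\ge\big[\frac{(1-\delta)En^2}{2\gamma T^2}-\frac{2\pi En}T-C\big]\tau^2\ge0$ for large $n_0$.
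- If $T/n\le|\tau|\le\tau_0$, then $S\ge1/2$, so $B\ge\frac{(1-3\delta)E}{2\gamma}-C\tau_0^2\ge0$.
- If $\tau_0\le|\tau|\le T/2$, then $S\ge1-\delta$ for large $n_0$. Thus $B_M[X,Y]\ge(1-3\delta)E/\gamma$, and (13) gives $B>0$.

Lemma 1 yields a convex $\varphi$ with $(M/2)$-Lipschitz gradient and $\nabla\varphi(x_1)=y_1$. Taking $C_\gamma\ge2$, the cost $f_1=\varphi+\frac\mu2\|\cdot\|^2$ satisfies Assumption 1. With $v_1=(0,\sqrt M\nu)$, the definitions of $Y$ and $y$ give

$$\ddot x_1+\gamma\dot x_1+\nabla f_1(x_1)+\dot v_1+v_1=0 .$$

*Step 3: the second agent.* Let $J$ change the sign of the last $d_0$ coordinates. Set $f_2=f_1\circ J$, $x_2=Jx_1$ and $v_2=Jv_1=-v_1$. Then the first equation of (3) holds for both agents.

Give the link the weight $K(t)/2$, so that $\lambda_2=K(t)$, and take $\kappa=M$. The second equation of (3) reduces to $\dot\nu=K(\dot\xi+\xi)$. This proves the theorem with $c_\gamma=\min K$ and $d=2n+d_0$. ∎

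**Remark 8.** Theorems 3 and 7 give $k^\star(1,\mu,M)=\Theta(M)$ uniformly in the range $M\ge C_1(1+\mu)$. The gain condition of Fitri and Kim (2020) is thus unnecessary on a fixed graph, but has the correct order under switching throughout this range.

### 4.4 The Critical Friction

The restriction $\gamma<2$ in Theorem 7 cannot be removed. The conjugate term in the next Lyapunov function is a time-domain form of a noncausal multiplier of Zames and Falb (1968).

**Theorem 9.** Let Assumption 1 hold with $\gamma\ge2$ and $\mu>\gamma/2$. If (5) holds for some $k>0$, then (2) converges exponentially. Hence $k^\star(\gamma,\mu,M)=0$ for every $M\ge\mu$.

**Proof.** The function $\Phi=F-\frac12\|\cdot\|^2$ is $(\mu-1)$-strongly convex with $M$-Lipschitz gradient. Put $w=-z-v$, $\tilde x=\nabla\Phi^*(w)$ and $\Delta=\tilde x-x$. Since $z=\dot x+x$, system (2) gives

$$\dot w=(\gamma-2)\dot x+\nabla\Phi(x)-w,\qquad \dot z=-\dot w-u .$$

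Consider

$$V=\tfrac12\|z\|^2+\Phi(x)-\langle x,w\rangle+2\Phi^*(w).$$

It has a quadratic upper bound. The Fenchel–Young inequality gives $V\ge\frac12\|z\|^2+\frac1{2M}\|w\|^2$. Using $w=\nabla\Phi(\tilde x)$, we obtain

$$
\begin{aligned}
\dot V&=-\langle z,u\rangle+\langle\nabla\Phi(x)-w-\dot w,\dot x\rangle+2\langle\Delta,\dot w\rangle\\
&=-\langle z,u\rangle-(\gamma-2)\big(\|\dot x\|^2-2\langle\Delta,\dot x\rangle\big)-2\langle\Delta,\nabla\Phi(\tilde x)-\nabla\Phi(x)\rangle\\
&\le-k\|\zeta\|^2-(2\mu-\gamma)\|\Delta\|^2 .
\end{aligned}
$$

It remains to control $x$. We have $\frac d{dt}\|\Pi x\|^2\le\|\zeta\|^2-\|\Pi x\|^2$. Since $\bar z=-\bar w$,

$$\langle x,z\rangle=\langle x,\zeta\rangle-\langle\bar x,w-\nabla\Phi(x)\rangle-\langle x,\nabla\Phi(x)\rangle+\langle\Pi x,\nabla\Phi(x)\rangle .$$

The third term is nonpositive, and therefore

$$\frac d{dt}\|x\|^2\le-\|x\|^2+\big(\|\zeta\|+M\|\Delta\|+M\|\Pi x\|\big)^2 .$$

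For small $\epsilon>0$, the derivative of $V+\epsilon\|\Pi x\|^2+\epsilon^2\|x\|^2$ is at most a negative multiple of $\|\zeta\|^2+\|\Delta\|^2+\|x\|^2$. Finally, $\|\bar z\|\le\|w\|\le M(\|x\|+\|\Delta\|)$, so this function is strict. ∎

**Remark 10.** The choice $\gamma=2$ adds only the local term $\eta(x_i-z_i)$ to the original equation for $\dot z_i$. The same term appears in the centralized accelerated flow for strongly convex functions (Wilson et al., 2016). If a positive lower bound on $\mu$ is known, $\mu>1$ can be arranged by scaling all costs.

## 5. EXAMPLE

Take $\gamma=1$, $\mu=0.01$, $\omega=1/\sqrt3$, $a=4/3-\mu$ and $c=0.12$. Then $\operatorname{Re}G_a(\mathrm i\omega)=-0.12125$, so (9) holds. For a suitable $N$ and all large $M$, Theorem 4 gives divergence at $\kappa\lambda_2=0.12M-O(1)$. Theorem 3 guarantees convergence for $\kappa\lambda_2>0.125M+0.5$.

Now fix the costs, the gain and the switching signal of this divergent example, and vary $\eta$. For small $\eta$, the monodromy matrix on the subspace $\sum_iv_i=0$ is $I+\eta(\pi/\omega)\bar A+O(\eta^2)$. Here $\bar A$ is the system matrix of the averaged graph, which is Hurwitz by Theorem 3(i). The algorithm therefore converges for all sufficiently small $\eta$ and diverges at $\eta=1$. On a fixed graph, enlarging $\eta$ only rescales time. Under switching it can destroy convergence.

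The example can also be realized without weights. Replace each agent by a clique of $N^2+1$ copies. Join matched cliques completely, and join every other pair of cliques by a perfect matching. On vectors that are constant on cliques, the new Laplacian acts as $NL(t)$. On their orthogonal complement, its eigenvalues are at least $N^2+1$. With the gain $\kappa/N$, both the value of $\kappa\lambda_2$ and the divergent solution are preserved.

## 6. CONCLUSION

The algorithm of Fitri and Kim (2020) needs no gain condition on a fixed connected graph. Under switching among connected undirected graphs, its critical gain has order $M$ whenever $M/(1+\mu)$ is large, and the best leading coefficient valid for all $\mu$ is $1/8$. Strong convexity can remove the dependence on $M$ exactly when the friction is at least $2$. We have not determined the limit of $k^\star/M$ for a fixed $\mu>0$ in the unstable range, or the behavior on the boundary $\mu=\gamma/2$ with $\gamma\ge2$.

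## REFERENCES

Azagra, D., Le Gruyer, E., and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274(10), 3003–3032.

Baumann, F., Sokolov, I.M., and Tyloo, M. (2020). Periodic coupling inhibits second-order consensus on networks. arXiv:2008.08163.

Dvinskikh, D., Novitskii, A., Yarmoshik, D., Rogozin, A., Matyukhin, V., and Gasnikov, A. (2026). Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.

Fitri, I.R. and Kim, J.S. (2020). Continuous-time accelerated algorithm for distributed optimization over undirected graph. In *21st IFAC World Congress*, late breaking results.

Gharesifard, B. and Cortés, J. (2014). Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Transactions on Automatic Control*, 59(3), 781–786.

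Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Khalil, H.K. (2002). *Nonlinear Systems*, third edition. Prentice Hall.

Kia, S.S., Cortés, J., and Martínez, S. (2015). Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55, 254–264.

Li, M., Chesi, G., and Hong, Y. (2019). Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs. arXiv:1905.03468.

Markus, L. and Yamabe, H. (1960). Global stability criteria for differential systems. *Osaka Mathematical Journal*, 12, 305–317.

Sundararajan, A., Van Scoy, B., and Lessard, L. (2020). Analysis and design of first-order distributed optimization algorithms over time-varying graphs. *IEEE Transactions on Control of Network Systems*, 7(4), 1597–1608.

Taylor, A.B., Hendrickx, J.M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 307–345.

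Wilson, A.C., Recht, B., and Jordan, M.I. (2016). A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635.

Zames, G. and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1), 89–108.
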